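# Regularized Geodesic Distances Are Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the *all-pairs* regularized geodesic distance of Edelstein, Guillen, Solomon and Ben-Chen is a metric, on every compact connected manifold and for every regularization weight. This answers a question of theirs, and it extends to all even, strictly convex first-order regularizers in their class. We then show that on a closed manifold the geodesic distance can be smoothed without giving up any metric axiom. It is approximated by metrics whose squares are $C^\infty$, which equal it outside any prescribed neighborhood of the cut locus, and whose second derivatives have the smallest possible order. Finally, we give a quadratic program on triangle meshes whose solution is exactly a metric and converges under refinement.

## 1 Introduction

The geodesic distance $d$ of a shape is a metric, but it is singular along the cut locus. Algorithms that differentiate distances need the singularities removed, while clustering, nearest-neighbor search and optimal transport rely on the triangle inequality. The two needs compete. The triangle inequality is an equality along every shortest path, so an arbitrarily small perturbation of $d$ can break it.

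Edelstein, Guillen, Solomon and Ben-Chen [2023], cited below as [EGSB], regularize $d$ by convex optimization, either from a fixed source or for all pairs of points at once. They obtain a metric on the circle. They ask whether the all-pairs solution is a metric in general, and remark that they know of no result that regularizes geodesic distances into smooth metrics on $M\times M$. In their own experiment, between 0.09% and 1.23% of the triples violate the triangle inequality [EGSB, Table 3].

We resolve both points. The all-pairs problem contains no triangle constraint, yet its minimizer always satisfies all of them. The reason is that a violated triangle can be repaired in three ways, and together the three repairs only redistribute the gradients that were already present. This principle also shows how to discretize the problem so that the violations disappear.

### 1.1 Related Work

**Smooth distances.** Diffusion and biharmonic distances [Coifman and Lafon 2006; Lipman et al. 2010] are metrics, but they do not approximate $d$ in general. The heat method [Crane et al. 2013] approximates $d$ but can violate the metric axioms. Solomon et al. [2014] use optimal transport to build a family of metrics ranging from spectral to geodesic. To our knowledge, no earlier construction gives a metric that is smooth across the cut locus and equals $d$ outside a given neighborhood of it.

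**Triangle inequalities.** Comparison arguments give triangle inequalities for hitting times, and for linear and nonlinear effective resistances [Fujii et al. 2018; Puchert and Schmidt 2025]. There, each source or pair has its own problem, and our fixed-source result (Theorem 3.3) is of this kind. In the all-pairs problem, all values are coupled. A linear precedent is the distance of Castro et al. [2021], which inherits a triangle inequality from independent copies of a Markov chain. Our three repairs are familiar individually, as the Floyd–Warshall update and the two landmark bounds of Goldberg and Harrelson [2005].

**Gradient constraints.** With the Dirichlet energy, the fixed-source problem is elastic-plastic torsion. Brezis and Stampacchia [1968] proved Sobolev regularity for it, and Brezis and Sibony [1971] proved its equivalence to an obstacle problem. Générau, Oudet and Velichkov [2022] treat a fixed source on a closed manifold. For small weights they prove this equivalence, $C^{1,1}$ regularity, and convergence of the smoothed region to the cut locus. Theorems 4.1 and 4.2 adapt these methods. The new difficulty is that the two partial gradients must be bounded separately.

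### 1.2 Contributions

- The all-pairs distance is a metric for every weight, and so is the symmetrized fixed-source distance (Section 3).
- Every closed Riemannian manifold of dimension at least two carries smooth metrics that approximate $d$ and differ from it only near the cut locus, with an optimal trade-off between error and second derivatives (Section 4).
- A mesh discretization is exactly a metric and converges to the continuous solution (Section 5).

All proofs are in the Supplemental Material.

## 2 Background

### 2.1 Regularized Distances by Convex Optimization

Let $M$ be a compact connected Riemannian manifold of dimension $n$, possibly with boundary, or a compact connected polyhedral surface. Write $d$ for its intrinsic distance, $D$ for its diameter and $|M|$ for its volume. Let $\mathrm{Lip}_1$ be the set of 1-Lipschitz functions, that is, the Lipschitz functions with $|\nabla u|\le1$ almost everywhere. We consider regularizers

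$$\mathcal E(u)=\int_M F(\nabla u(x),x)\,dx,\qquad 0\le F(\xi,x)\le C_0|\xi|^p, \tag{1}$$

where $p>1$, and $F$ is Borel and convex in $\xi$. This contains the class analyzed in [EGSB]. The Dirichlet regularizer is $F=\frac12|\xi|^2$.

For $\alpha>0$, the *fixed-source* distance $u_\alpha(\cdot,y)$ solves

$$\text{Minimize }\ j(u)=\alpha\mathcal E(u)-\int_M u\qquad\text{subject to }u\in\mathrm{Lip}_1,\ \ u(y)\le0. \tag{2}$$

Let $\mathcal L$ be the set of functions on $M\times M$ that are 1-Lipschitz in each variable, and let

$$\mathcal K=\{U\in\mathcal L: U(x,x)\le0\text{ for all }x\}=\{U\in\mathcal L:U\le d\}.$$

The *all-pairs* distance $U_\alpha$ solves

$$\boxed{\ \begin{array}{rl}\text{Minimize}& J(U)=\alpha\displaystyle\int_M\big[\mathcal E(U(\cdot,t))+\mathcal E(-U(t,\cdot))\big]dt-\iint U\\[2mm] \text{subject to}&U\in\mathcal K.\end{array}\ } \tag{3}$$

The minus sign inside $\mathcal E$ matters only when $F$ is not even. For the Dirichlet regularizer, (3) is problem (12) of [EGSB]. Both (2) and (3) have minimizers, by the Arzelà–Ascoli theorem and lower semicontinuity.

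## 3 The Triangle Inequality

### 3.1 All Pairs

We need very little from the regularizer. Call $\mathcal E:\mathrm{Lip}_1\to\mathbb R$ a *submodular regularizer* if it is bounded, lower semicontinuous under uniform convergence, unchanged by adding constants, and satisfies

$$\mathcal E(\min(u,v))+\mathcal E(\max(u,v))\le\mathcal E(u)+\mathcal E(v). \tag{4}$$

Every regularizer of the form (1) qualifies, with equality in (4). This definition and problem (3) make sense on any compact metric measure space, including a finite one.

**Theorem 3.1.** *Let $(M,d)$ be a compact metric space with a finite Borel measure of full support. Let $\mathcal E$ be a submodular regularizer and $\alpha>0$. Then every $U\in\mathcal K$ satisfies*

$$\iiint\big(U(x,z)-U(x,y)-U(y,z)\big)_+\,dx\,dy\,dz\ \le\ 3|M|\Big(J(U)-\min_{\mathcal K}J\Big). \tag{5}$$

*In particular, every minimizer satisfies the triangle inequality and vanishes on the diagonal.*

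Thus the optimality gap of a feasible approximate solution controls its total violation. The proof compares $U$ with three feasible functions, each depending on a pivot $t\in M$:

$$\begin{aligned}R_t(x,y)&=\min\{U(x,y),\ U(x,t)+U(t,y)\},\\ S_t(x,y)&=\max\{U(x,y),\ U(x,t)-U(y,t)\},\\ T_t(x,y)&=\max\{U(x,y),\ U(t,y)-U(t,x)\}.\end{aligned} \tag{6}$$

The first shortens the long side of a violated triangle, and the other two lengthen its short sides. On average over $t$ and over the three repairs, the regularizer does not increase. The integral of $U$ does increase, because two sides grow for each side that shrinks.

**Theorem 3.2.** *Let $M$ and $F$ be as in Section 2, with $F$ even and strictly convex in $\xi$. For every $\alpha>0$, problem (3) has a unique minimizer $U_\alpha$, and $U_\alpha$ is a metric on $M$.*

### 3.2 Fixed Source

**Theorem 3.3.** *Let $M$ and $F$ be as in Section 2, with $F$ strictly convex in $\xi$. For every $\alpha>0$,*

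$$u_\alpha(x,z)\le u_\alpha(x,y)+u_\alpha(y,z),$$

*and $\frac12\big(u_\alpha(x,y)+u_\alpha(y,x)\big)$ is a metric. If $\mathcal E$ is invariant under isometries and any two points are exchanged by an isometry, then $u_\alpha$ itself is a metric.*

This extends the circle theorem of [EGSB] to all compact symmetric spaces, including compact Lie groups with bi-invariant metrics. In general, symmetrization is needed. On $[0,1]$ with the Dirichlet regularizer and $0<x\le\alpha\le\frac12$, one has $u_\alpha(x,0)=x$ but $u_\alpha(0,x)=x^2/(2\alpha)$.

## 4 Smooth Metrics

In this section $M$ is smooth and closed, with $n\ge2$. We take $F=\frac12\langle A(x)\xi,\xi\rangle$, with $A$ smooth, symmetric and positive definite. This covers the Dirichlet regularizer and the vector field alignment regularizer of [EGSB] with a smooth field. Let $\mathrm{Cut}\subset M\times M$ be the set of pairs $(x,y)$ with $x$ in the cut locus of $y$. Since $d$ has a cone singularity on the diagonal, we state regularity for squared distances.

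**Theorem 4.1.** *For every $\alpha>0$, the metric $U_\alpha$ equals $d$ near the diagonal, and $U_\alpha^2\in C^{1,s}(M\times M)$ for all $s<1$.*

So however strong the regularization is, it preserves the length of every curve. For small weights we can say more.

**Theorem 4.2.** *There are $\alpha_0,C>0$, depending only on $M$ and $A$, such that the following hold for $\alpha\le\alpha_0$.*

1. *$U_\alpha$ minimizes $J$ among all $V\in H^1(M\times M)$ with $V\le d$.*
2. *$(1-C\alpha)\,d\le U_\alpha\le d$, and $U_\alpha^2\in C^{1,1}(M\times M)$ with $|\nabla^2(U_\alpha^2)|\le C/\alpha$.*
3. *The open set $\{U_\alpha<d\}$ contains $\mathrm{Cut}$, and $U_\alpha$ is $C^\infty$ in it. This set lies in any given neighborhood of $\mathrm{Cut}$ once $\alpha$ is small enough.*

Second derivatives may still jump across the boundary of $\{U_\alpha<d\}$, and local mollification could destroy the triangle inequality. We use instead that $\min(d,U_\alpha+c)$ is a metric for every $c>0$. Averaging over $c$ removes the remaining singularities.

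**Theorem 4.3.** *There is $C=C(M)$ with the following property. For every neighborhood $\mathcal N$ of $\mathrm{Cut}$ and every sufficiently small $\varepsilon>0$, there is an isometry-invariant metric $\rho$ on $M$ such that*

$$\rho^2\in C^\infty(M\times M),\qquad \rho=d\ \text{ outside }\mathcal N,\qquad(1-\varepsilon)d\le\rho\le d,\qquad|\nabla^2(\rho^2)|\le C/\varepsilon .$$

*The last bound has optimal order on every $M$: for small $\varepsilon$, any $f\in C^{1,1}(M\times M)$ with $|f-d^2|\le\varepsilon$ has $\|\nabla^2f\|_\infty\ge 1/(C\varepsilon)$.*

## 5 Metrics on Triangle Meshes

The discretization in [EGSB] bounds the gradient on each face. Vertexwise maxima do not preserve this constraint, so the repairs (6) can leave the feasible set. For example, on a unit equilateral triangle the vertex values $(1,\frac12,0)$ and $(\frac12,1,0)$ both have gradient norm 1, while their maximum has gradient norm $2/\sqrt3$. We keep the objective of [EGSB] and change the constraint.

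Consider a connected mesh with vertex areas $\mu_i$ and cotangent weights $c_{ik}$. Assume $c_{ik}\ge0$, as holds for non-obtuse meshes and closed Delaunay meshes. The Dirichlet energy of a piecewise linear function is $\mathcal E_h(u)=\frac12\sum_{\{i,k\}}c_{ik}(u_i-u_k)^2$. Choose any connected *constraint graph* on the vertices, with edge lengths $\ell_{ik}>0$ and shortest-path metric $d_h$. We solve

$$\boxed{\ \begin{array}{rl}\text{Minimize}&J_h(U)=\alpha\sum_j\mu_j\big[\mathcal E_h(U_{\cdot j})+\mathcal E_h(U_{j\cdot})\big]-\sum_{i,j}\mu_i\mu_jU_{ij}\\[1mm] \text{subject to}&|U_{ij}-U_{kj}|\le\ell_{ik},\ \ |U_{ji}-U_{jk}|\le\ell_{ik}\ \text{ for all graph edges }\{i,k\}\text{ and all }j,\\[1mm] &U_{ii}\le0\ \text{ for all }i.\end{array}\ } \tag{7}$$

**Theorem 5.1.** *For every $\alpha>0$, problem (7) has a unique solution $U^h$, and $U^h$ is a metric on the vertices.*

**Theorem 5.2.** *Let $M$ be a closed polyhedral surface, and let $U_\alpha$ be its Dirichlet all-pairs distance. Take a sequence of triangulations of $M$ with nonnegative cotangent weights, whose faces are flat, with diameter at most $h\to0$ and inradius at least $ch$ for a fixed $c>0$. Suppose that $d\le d_h\le d+o(1)$ uniformly on pairs of vertices $v_i,v_j$. Then*

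$$\max_{i,j}|U^h_{ij}-U_\alpha(v_i,v_j)|\to0 .$$

Repeated midpoint subdivision of a non-obtuse mesh gives such triangulations. For the constraint graph, one can join vertices within distance $r_h$ and set $\ell_{ik}=d(v_i,v_k)$, where $r_h\to0$ and $h/r_h\to0$. Cutting a shortest path into pieces and moving the cut points to nearby vertices gives $d_h\le d+2h\big(1+D/(r_h-2h)\big)$. Only short distances are therefore needed as input.

## 6 Conclusions and Future Work

The triangle inequality for regularized geodesic distances follows from optimality alone, and it holds in every discretization that keeps the submodular structure. On closed manifolds, it leads to smooth metrics that alter $d$ only near the cut locus.

Our argument does not cover the Hessian regularizer of [EGSB], which is not submodular. We also have not determined which homogeneous spaces make $u_\alpha$ symmetric, and we have not evaluated (7) numerically.

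---

# Supplemental Material

## S1 The metric axioms (Section 3)

**Proof of Theorem 3.1.** Suppose $f,g\in\mathrm{Lip}_1$ and $w=f-g-c$ for a constant $c$. Then $f-w_+=\min(f,g+c)$ and $g+w_+=\max(f,g+c)-c$. Hence (4) gives

$$\mathcal E(f-w_+)+\mathcal E(g+w_+)\le\mathcal E(f)+\mathcal E(g). \tag{S1}$$

Fix $U\in\mathcal K$. The functions (6) are minima or maxima of elements of $\mathcal L$, and they are nonpositive on the diagonal. So they belong to $\mathcal K$. With $W=U(x,z)-U(x,y)-U(y,z)$, we have

$$R_y(x,z)=U(x,z)-W_+,\qquad S_z(x,y)=U(x,y)+W_+,\qquad T_x(y,z)=U(y,z)+W_+. \tag{S2}$$

Apply (S1) with $w=W$, regarded in turn as a function of $x$, of $y$ and of $z$:

$$\begin{aligned}\mathcal E(R_y(\cdot,z))+\mathcal E(S_z(\cdot,y))&\le\mathcal E(U(\cdot,z))+\mathcal E(U(\cdot,y)),\\ \mathcal E(-S_z(x,\cdot))+\mathcal E(T_x(\cdot,z))&\le\mathcal E(-U(x,\cdot))+\mathcal E(U(\cdot,z)),\\ \mathcal E(-T_x(y,\cdot))+\mathcal E(-R_y(x,\cdot))&\le\mathcal E(-U(y,\cdot))+\mathcal E(-U(x,\cdot)).\end{aligned}$$

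In each line, $f$ and $g$ are the two arguments on the right, in that order.

Write $\mathbf E(U)=\int[\mathcal E(U(\cdot,t))+\mathcal E(-U(t,\cdot))]\,dt$. Integrate each line over its two free variables and add the results:

$$\int\big[\mathbf E(R_t)+\mathbf E(S_t)+\mathbf E(T_t)\big]dt\le3|M|\,\mathbf E(U).$$

Integrating (S2) gives

$$\int\Big[\iint(R_t+S_t+T_t)\Big]dt=3|M|\iint U+\iiint W_+ .$$

Therefore

$$3|M|\min_{\mathcal K}J\le\int\big[J(R_t)+J(S_t)+J(T_t)\big]dt\le3|M|\,J(U)-\iiint W_+,$$

which is (5).

If $U$ is a minimizer, then $W\le0$ everywhere, because $W$ is continuous and the measure has full support. Taking $x=y=z$ gives $U(x,x)\ge0$, so $U(x,x)=0$. ∎

**Proof of Theorem 3.2.** Two minimizers have the same gradient almost everywhere, by strict convexity. Both vanish on the diagonal, so they coincide. Since $F$ is even, $J$ is invariant under swapping the variables, so $U=U_\alpha$ is symmetric. Theorem 3.1 gives the triangle inequality, and hence $0=U(x,x)\le2U(x,y)$.

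It remains to prove positivity off the diagonal. For $0<s\le1$ and $k\ge0$, put

$$w=sd-U,\qquad \Theta(k)=\iint(w-k)_+ .$$

The function $\max(U,sd-k)=U+(w-k)_+$ belongs to $\mathcal K$. Comparing it with $U$ and using (1), we get

$$\Theta(k)\le2\alpha C_0s^p\,\mathrm{Vol}\{w>k\}=-2\alpha C_0s^p\,\Theta'(k)\quad\text{for a.e. }k.$$

Since $\Theta$ is Lipschitz, it follows that $\Theta(k)\le D|M|^2\exp\big(-k/(2\alpha C_0s^p)\big)$.

Suppose $U(x_0,y_0)\le0$ while $r=d(x_0,y_0)>0$. Then $w(x_0,y_0)\ge sr$, and $w$ is 2-Lipschitz in each variable. So $w\ge3sr/4$ on the product of the balls of radius $sr/16$ about $x_0$ and $y_0$. Hence, for some $c=c(M)>0$,

$$c\,(sr)^{2n+1}\le\Theta(sr/2)\le D|M|^2\exp\big(-rs^{1-p}/(4\alpha C_0)\big).$$

This fails as $s\to0$, because $p>1$. ∎

**Proof of Theorem 3.3.** A minimizer of (2) vanishes at its source, since otherwise adding a constant would lower $j$. It is then unique by strict convexity.

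Put $u=u_\alpha(\cdot,y)$, $c=u_\alpha(y,z)$ and $v=u_\alpha(\cdot,z)-c$. The function $\max(u,v)$ is feasible for the source $y$, and $\min(u,v)+c$ is feasible for the source $z$. By (4),

$$j(\max(u,v))+j(\min(u,v)+c)\le j(u)+j(v+c).$$

The right side is the sum of the two optimal values, so both competitors are optimal. Thus $\max(u,v)=u$, which is the stated inequality.

The positivity argument above applies on $M$, with the competitors $\max(u,sd(\cdot,y)-k)$. It gives $u_\alpha(x,y)>0$ for $x\ne y$, so the symmetrization is a metric. If $\mathcal E$ is invariant and an isometry exchanges $x$ and $y$, uniqueness gives $u_\alpha(x,y)=u_\alpha(y,x)$. ∎

## S2 Regularity for every weight (Section 4)

### S2.1 Preliminaries

Let $X=M\times M$. We also write $A$ for $A(x)\oplus A(y)$, and set $\mathcal A=\operatorname{div}(A\nabla\,\cdot)$ on $M$ or on $X$. Fix $\theta\in(0,1]$ with $\theta I\le A\le\theta^{-1}I$. Constants $c,C>0$ depend only on $M$, $A$ and any displayed subscripts.

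**The distance function.** The set $\mathrm{Cut}$ is compact and disjoint from the diagonal, and $d^2$ is smooth on its complement. Near the diagonal, the Hessian of $d$ in the $i$-th variable is $d^{-1}(I-\nabla_id\otimes\nabla_id)+O(d)$. Since $n\ge2$, there is $r_0>0$, smaller than the injectivity radius, with

$$\mathcal Ad\ge\theta/d\quad\text{on }\{0<d\le r_0\}. \tag{S3}$$

Let $0<r\le r_0$, and let $z_0=(x,y)$ satisfy $\ell=d(z_0)\ge r$. Given a unit-speed minimizing geodesic $\gamma$ from $x$ to $y$, define

$$g(x',y')=d\big(x',\gamma(\tfrac r4)\big)+\ell-\tfrac r2+d\big(\gamma(\ell-\tfrac r4),y'\big). \tag{S4}$$

Then $g\ge d$, with equality at $z_0$, and $\nabla g(z_0)=(-\gamma'(0),\gamma'(\ell))$. Moreover, $\|g\|_{C^3}\le C_r$ on $B_{r/8}(z_0)$. These upper supports show that $d$ is locally semiconcave off the diagonal, and that

$$\mathcal Ad\le C_r\quad\text{in distributions on }\{d>r\}. \tag{S5}$$

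**A Bochner inequality.** Embed $M$ isometrically in $\mathbb R^N$. For a smooth function $v$ on $M$ or $X$, regard $G=\nabla v$ as a function with values in the ambient Euclidean space. Its components are $Y_kv$ for fixed smooth vector fields $Y_k$. The tangential part of $\nabla G$ is the Hessian of $v$, so $|\nabla^2v|\le|\nabla G|$. Each commutator $[\mathcal A,Y_k]$ has order at most two and annihilates constants. Therefore

$$|\mathcal Av|+|\mathcal AG-\nabla\mathcal Av|\le C(|\nabla G|+|G|). \tag{S6}$$

For any smooth vector-valued function $f$,

$$\mathcal A|f|^2=2\Gamma(f)+2\langle f,\mathcal Af\rangle,\qquad\Gamma(f):=\sum_k\langle A\nabla f_k,\nabla f_k\rangle\ge\theta|\nabla f|^2. \tag{S7}$$

By Young's inequality, there is a constant $K>0$ such that

$$\mathcal A|G|^2-2\langle G,\nabla\mathcal Av\rangle\ge\theta|\nabla G|^2-2K|G|^2. \tag{S8}$$

By (S8) and the parabolic maximum principle, $e^{t\mathcal A}$ multiplies Lipschitz constants on $M$ by at most $e^{Kt}$. On $X$, the semigroup is the product of these Markov semigroups in the two variables. Set

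$$L=K-\mathcal A,\qquad a(u,v)=\int_X\big(\langle A\nabla u,\nabla v\rangle+Kuv\big) .$$

Then $e^{-tL}$ maps $\mathcal L$ into itself, and so does $(I+\epsilon L)^{-1}=\int_0^\infty e^{-t}e^{-\epsilon tL}\,dt$.

### S2.2 From gradient constraints to differential inequalities

The first lemma follows the invariance method of Brezis and Stampacchia [1968].

**Lemma S1.** *Let $\psi_-\le\psi_+$ belong to $\mathcal L$, and let $\lambda\in\mathbb R$. The minimizer of $\Phi(v)=\frac12a(v,v)-\lambda\int v$ over $\{v\in H^1(X):\psi_-\le v\le\psi_+\}$ belongs to $\mathcal L$.*

*Proof.* Let $\Pi v=\min(\max(v,\psi_-),\psi_+)$. The map $v\mapsto(I+\epsilon L)^{-1}(\Pi v+\epsilon\lambda)$ preserves $\mathcal L$ and contracts the uniform norm by the factor $(1+\epsilon K)^{-1}$. Its fixed point $v_\epsilon\in\mathcal L$ solves

$$Lv_\epsilon+(v_\epsilon-\Pi v_\epsilon)/\epsilon=\lambda .$$

So $v_\epsilon$ minimizes the convex functional $\Phi(v)+\frac1{2\epsilon}\|v-\Pi v\|_{L^2}^2$ on $H^1$, and its value is at most the constrained minimum of $\Phi$. Hence $v_\epsilon$ is bounded in $H^1$, and $v_\epsilon-\Pi v_\epsilon\to0$ in $L^2$ as $\epsilon\to0$.

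A subsequence converges uniformly, and weakly in $H^1$, to an element of $\mathcal L$ between the obstacles. By lower semicontinuity, this limit is the unique constrained minimizer. ∎

**Lemma S2.** *Let $v$ be either $U_\alpha$ or the minimizer $V$ of $J$ over $\{V\in H^1(X):V\le d\}$. Then $0\le v\le d$, and*

$$Lv\le\frac1\alpha+KD\ \text{ in distributions},\qquad a(v,\varphi)\ge\frac1\alpha\int\varphi\ \text{ for all }\varphi\in H^1\text{ with }0\le\varphi\le d-v. \tag{S9}$$

*Proof.* Taking positive parts does not increase $J$, so $V$ exists and is nonnegative. It is unique, since two minimizers have the same gradient and the same integral. Its variational inequality gives (S9) directly.

The function $U=U_\alpha$ is nonnegative by Theorem 3.2. Its variational inequality reads

$$a(U,\tilde v-U)\ge\int f\,(\tilde v-U)\quad\text{for all }\tilde v\in\mathcal K,\qquad f:=\tfrac1\alpha+KU\in\big[\tfrac1\alpha,\tfrac1\alpha+KD\big].$$

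Let $\tilde v$ be the minimizer in Lemma S1 for either of the choices

$$(\psi_-,\psi_+,\lambda)=\big(U-1,\ U,\ \tfrac1\alpha+KD\big),\qquad(\psi_-,\psi_+,\lambda)=\big(U,\ d,\ \tfrac1\alpha\big).$$

Then $\tilde v\in\mathcal K$ and $a(\tilde v,U-\tilde v)\ge\lambda\int(U-\tilde v)$. Adding the two inequalities gives

$$-a(\tilde v-U,\tilde v-U)\ge\int(f-\lambda)(\tilde v-U).$$

The right side is nonnegative for both choices, so $\tilde v=U$. The variational inequalities of these two auxiliary problems are now the two parts of (S9). ∎

**Lemma S3.** *Let $v\in H^1(X)$ satisfy $0\le v\le d$ and (S9).*

1. *$v=d$ on $\{d\le r_\alpha\}$, where $r_\alpha\in(0,r_0)$ is nonincreasing in $\alpha$.*
2. *$|\mathcal Av|\le1/\alpha+C_r$ on $\{d>r\}$. Hence $v\in W^{2,q}_{\rm loc}$ off the diagonal, for all $q<\infty$.*
3. *$v\ge(1-C\alpha)d$ for small $\alpha$.*
4. *For any neighborhood $\mathcal N$ of $\mathrm{Cut}$, we have $v=d$ outside $\mathcal N$ when $\alpha$ is small enough.*

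*Proof.* Call a Lipschitz function $\psi\le d$ a *barrier* if $L\psi\le1/\alpha$ in distributions. Testing (S9) with $\varphi=(\psi-v)_+$ gives $a(\varphi,\varphi)\le0$. Thus $v\ge\psi$ for every barrier.

It suffices to check the barrier inequality off the diagonal. Indeed, cutoffs of its $\delta$-neighborhood have gradients of $L^1$ norm $O(\delta^{n-1})\to0$.

(1) Put $b=\theta^2/2$. For $\kappa>0$, define $\sigma$ by $\sigma(0)=0$ and

$$\sigma'(t)=\min\big\{1,\ \kappa\big((t/r_0)^{-b}-t/r_0\big)_+\big\}.$$

The function $\sigma$ is concave, of class $C^{1,1}$, and constant for $t\ge r_0$. It satisfies $\sigma(t)\le\min(t,2\kappa r_0)$. By (S3) and $|\nabla d|^2=2$,

$$\mathcal A\,\sigma(d)\ge\frac2\theta\Big(\sigma''(d)+\frac{b\,\sigma'(d)}{d}\Big)\ge-\frac{2(1+b)\kappa}{\theta r_0}.$$

So $L\sigma(d)\le C\kappa$, and $\sigma(d)$ is a barrier for $\kappa=1/(C\alpha)$. Finally, $\sigma(t)=t$ on an interval $[0,r_\alpha]$ that grows with $\kappa$.

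(2) By (S9), we only need a lower bound on $Lv$. Let $w=d-v$ and $0\le\varphi\in C_c^\infty(\{d>r\})$. Split $\varphi$ into $\varphi_1=\min(\varphi,w/\epsilon)$ and $\varphi_2=(\varphi-w/\epsilon)_+$.

We have $a(v,\varphi_1)\ge0$ by (S9), and $a(d,\varphi_2)\ge-C_r\int\varphi$ by (S5). Since $\nabla w=0$ almost everywhere on $\{w=0\}$,

$$a(w,\varphi_2)\le\int_{\{0<w<\epsilon\varphi\}}\big(\theta^{-1}|\nabla w||\nabla\varphi|+Kw\varphi\big)\longrightarrow0\qquad(\epsilon\to0).$$

As $a(v,\varphi)=a(v,\varphi_1)+a(d,\varphi_2)-a(w,\varphi_2)$, we obtain $Lv\ge-C_r$. Interior $L^q$ estimates give the Sobolev regularity.

(3) Mollifying $d$ in charts and subtracting a constant gives, for $\epsilon\le1$, smooth functions with $d-C\epsilon\le\psi_\epsilon\le d$ and $\|\psi_\epsilon\|_{C^2}\le C/\epsilon$. This is a barrier when $\epsilon$ is a large fixed multiple of $\alpha$. So $d-v\le C\alpha$. By (1), $d-v$ vanishes on $\{d\le r_1\}$ for $\alpha\le1$, and the claim follows.

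(4) Choose a smooth $\chi:X\to[0,1]$ that vanishes near $\mathrm{Cut}$, and equals 1 outside $\mathcal N$ and near the diagonal. By (S3), $L(\chi d)$ is bounded above. So $\chi d$ is a barrier for small $\alpha$. ∎

**Proof of Theorem 4.1.** Combine Lemma S2, parts (1) and (2) of Lemma S3, and the Sobolev embedding. ∎

## S3 Small weights (Section 4)

We prove Theorem 4.2. Let $\alpha\le1$, let $V$ be as in Lemma S2, and put $\Omega=\{V<d\}$. By Lemma S3, $V$ is $C^1$ off the diagonal, and $\Omega$ is an open subset of $\{d>r_1\}$. In $\Omega$ we have $\mathcal AV=-1/\alpha$, so $V$ is smooth there. Write

$$G=\nabla V=(P,Q)\in\mathbb R^N\times\mathbb R^N,\qquad m=|\nabla G|.$$

At an off-diagonal point where $V=d$, the function (S4) touches $V$ from above. At such a point, therefore,

$$P=-\gamma'(0),\qquad Q=\gamma'(V),\qquad|P|=|Q|=1. \tag{S10}$$

**Step 1: a rough gradient bound.** This step parallels the fixed-source argument of Générau et al. [2022]. Let $K'=(2K+\theta)/(2\theta)$. In $\Omega$, (S6) gives $1/\alpha\le C(m+|G|)$. Together with (S7) and (S8), this yields

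$$\mathcal A\big(|G|^2+K'V^2\big)\ge\theta(m^2+|G|^2)-\frac{2K'D}\alpha\ge\frac c{\alpha^2}-\frac{2K'D}\alpha>0$$

for small $\alpha$. By the maximum principle and (S10), $|G|^2\le2+K'D^2$. Using (S6) again and decreasing $\alpha$, we obtain

$$m\ge c/\alpha,\qquad|\mathcal AV|+|\mathcal AG|\le C(1+m)\qquad\text{in }\Omega. \tag{S11}$$

**Step 2: the sharp bound on each partial gradient.** The lower bound on $m$ does not make $|P|^2$ a subsolution, since it might come entirely from $\nabla Q$. We overcome this by using that, on $\partial\Omega$, the geodesic flow determines $Q$ from $x$, $P$ and $V$.

Let $\Psi(x,\xi,t)\in\mathbb R^N$ be the velocity at time $t$ of the geodesic that leaves $x$ with velocity $-\xi$. This map is smooth on $TM\times\mathbb R\subset\mathbb R^{2N+1}$. Let $\Lambda\ge1$ be a Euclidean Lipschitz constant for it on the compact set $\{|\xi|^2\le2+K'D^2,\ 0\le t\le D\}$. By (S10), $Q=\Psi(x,P,V)$ on $\partial\Omega$.

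Fix $z_0=(x_0,y_0)\in\Omega$. Put $P_0=P(z_0)$, $V_0=V(z_0)$ and $\bar Q=\Psi(x_0,P_0,V_0)$. Define on $\overline\Omega$

$$H=|P|^2-1+\frac{|Q-\bar Q|^2}{2\Lambda^2}-\frac12\Big(|x-x_0|^2+|P-P_0|^2+|V-V_0|^2\Big).$$

On $\partial\Omega$ we have $H\le0$, by (S10) and the choice of $\Lambda$. In $\Omega$, the bound on $G$ together with (S7) and (S11) gives

$$\mathcal AH\ge\Gamma(P)+\Lambda^{-2}\Gamma(Q)-C(1+m)\ge\theta\Lambda^{-2}m^2-C(1+m).$$

The constants do not depend on $z_0$. Since $m\ge c/\alpha$, the right side is positive for $\alpha\le\alpha_0$. So $H\le0$ in $\Omega$, and

$$|P_0|^2-1\le H(z_0)\le0 .$$

Thus $|\nabla_1V|\le1$ in $\Omega$, and likewise $|\nabla_2V|\le1$. With (S10), this shows $V\in\mathcal K$. Hence $V=U_\alpha$, which is part (1).

**Step 3: second derivatives.** We use the classical quadratic growth argument [Caffarelli 1998]. Let $z_0=(x,y)\notin\Omega$ with $d(z_0)\ge r_1$, and take $g$ from (S4) with $r=r_1$. The function $f=g-V$ is nonnegative and vanishes at $z_0$. By Lemma S3(2), $|\mathcal Af|\le C/\alpha$ on $B_{r_1/8}(z_0)$. The inhomogeneous Harnack inequality [Gilbarg and Trudinger 2001, Theorems 8.17 and 8.18] gives

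$$0\le g-d\le f\le Ct^2/\alpha\quad\text{on }B_t(z_0),\qquad t\le r_1/32. \tag{S12}$$

By Cordero-Erausquin et al. [2001, Proposition 2.5], if $(x,y)\in\mathrm{Cut}$ then

$$\inf_{0<|\xi|<1}\frac{d^2(\exp_x\xi,y)+d^2(\exp_x(-\xi),y)-2d^2(x,y)}{|\xi|^2}=-\infty .$$

This is incompatible with (S12). Hence $\mathrm{Cut}\subset\Omega$, which with Lemma S3(4) proves part (3). In particular, $d$ is smooth near $z_0$, and (S12) gives

$$|\nabla^2d|\le C/\alpha\quad\text{on }\{d\ge r_1\}\setminus\Omega. \tag{S13}$$

Almost everywhere on this set, $\nabla^2V=\nabla^2d$.

Now let $z\in\Omega$, and let $z_0\in\partial\Omega$ be a nearest boundary point, at distance $t$.

- If $t\le r_1/64$, then on $B_t(z)$ we have $0\le f\le Ct^2/\alpha$, and $\mathcal Af=\mathcal Ag+1/\alpha$ has $C^1$ norm at most $C/\alpha$. The interior Schauder estimate gives $|\nabla^2V(z)|\le C/\alpha$.
- If $t>r_1/64$, the Schauder estimate for $V$ on $B_{r_1/64}(z)$ gives the same bound.

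So $|\nabla^2V|\le C/\alpha$ almost everywhere on $\{d\ge r_1\}$. On the rest of $X$, $V^2=d^2$ has bounded Hessian. Since $V^2\in W^{2,q}(X)$, this and Lemma S3(3) prove part (2). ∎

## S4 Infinitely differentiable metrics (Section 4)

We prove Theorem 4.3. Take $A=I$ and $U=U_\alpha$ with $\alpha=\varepsilon/C$, where $C$ is the constant of Theorem 4.2. For small $\varepsilon$ we have $\mathrm{Cut}\subset\Omega\subset\mathcal N$. Let $w=d-U$ and $0<\delta<\min_{\mathrm{Cut}}w$. Choose a smooth probability density $\eta\le4/\delta$ with compact support in $(\delta/2,\delta)$. Define

$$\rho=\int\eta(c)\min(d,U+c)\,dc=d-\phi(w),\qquad\phi(t):=\int\eta(c)(t-c)_+\,dc .$$

**Metric axioms.** For $c>0$, the function $\rho_c=\min(d,U+c)$ is symmetric, vanishes on the diagonal, and is at least $U$. Consider $\rho_c(x,y)+\rho_c(y,z)$. If both terms equal the corresponding values of $d$, the sum is at least $d(x,z)$. Otherwise it is at least

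$$U(x,y)+U(y,z)+c\ge U(x,z)+c,$$

by Theorem 3.2. So each $\rho_c$ is a metric, and so is their average $\rho$.

We have $U\le\rho\le d$, which gives the error bound and shows $\rho=d$ outside $\mathcal N$. Invariance under isometries follows from the uniqueness of $U$.

**Smoothness.** Near a point with $w=0$, we have $\rho^2=d^2$, and the point is not in $\mathrm{Cut}$. Near a point with $w\ge\delta$, the function $\rho$ is $U$ plus a constant, and the point is in $\Omega$. On $Z_\delta=\{0<w<\delta\}$, both $d$ and $U$ are smooth. Hence $\rho^2\in C^\infty(X)$.

**The Hessian bound.** At points of the first two kinds, the bound follows from Step 3 of Section S3. On $Z_\delta$,

$$\nabla^2\rho=(1-\phi')\nabla^2d+\phi'\,\nabla^2U-\eta(w)\,\nabla w\otimes\nabla w,\qquad0\le\phi'\le1 .$$

By (S13) and continuity, $\partial\Omega$ has a neighborhood in which $|\nabla^2d|$ and $|\nabla^2w|$ are at most $B:=C'/\alpha$ almost everywhere. As $\delta\to0$, the set $Z_\delta$ shrinks to $\partial\Omega$, where $\nabla w=0$.

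So for small $\delta$ and $z\in Z_\delta$, the geodesic from $z$ with initial velocity $-\nabla w(z)/B$ stays in that neighborhood for unit time. Since $w\ge0$ at its endpoint, Taylor's formula gives $|\nabla w(z)|^2\le2Bw(z)\le2B\delta$. Therefore $\eta(w)|\nabla w|^2\le8B$. As $\rho$ and $\nabla\rho$ are uniformly bounded, $|\nabla^2(\rho^2)|\le C/\varepsilon$ follows.

**Optimality.** Fix $y$, and let $x$ be a farthest point from $y$. There are two minimizing geodesics from $x$ to $y$, since otherwise $d(\cdot,y)$ would be differentiable at its maximum with a unit gradient. Let $\xi_1\ne\xi_2$ be their initial unit velocities, and let $e$ be the unit vector in the direction of $\xi_1-\xi_2$. The first variation formula gives

$$d^2(\exp_x(te),y)+d^2(\exp_x(-te),y)-2d^2(x,y)\le-ct$$

for small $t>0$. If $|f-d^2|\le\varepsilon$, it follows that $\|\nabla^2f\|_\infty t^2\ge ct-4\varepsilon$. Take $t=8\varepsilon/c$. ∎

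## S5 The discrete problem (Section 5)

**Proof of Theorem 5.1.** Each term $(u_i-u_k)^2$ satisfies (4), by convexity of the square. Since $c_{ik}\ge0$, the energy $\mathcal E_h$ is a submodular regularizer. Problem (7) is problem (3) on the vertex set, with metric $d_h$ and masses $\mu_i$. By Theorem 3.1, every minimizer satisfies the triangle inequality and vanishes on the diagonal.

The quadratic form $\mathcal E_h$ vanishes only on constants. Uniqueness, symmetry and nonnegativity therefore follow as in the proof of Theorem 3.2.

Suppose $U^h_{ij}=0$ with $i\ne j$, and raise this single entry to a small $s>0$. Since all entries are nonnegative, the constraints still hold, and each squared difference grows by at most $s^2$. So $J_h$ changes by at most $O(s^2)-\mu_i\mu_js<0$, a contradiction. ∎

**Proof of Theorem 5.2.** Let $\phi_i$ be the piecewise linear hat functions, so that $\int\phi_i=\mu_i$. Put $\hat U^h(x,y)=\sum_{i,j}U^h_{ij}\phi_i(x)\phi_j(y)$. The constraints give, uniformly,

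$$|\hat U^h(x,y)-\hat U^h(x',y')|\le d(x,x')+d(y,y')+o(1),\qquad\hat U^h(x,x)=o(1).$$

So every subsequence has a further subsequence that converges uniformly to some $U_*\in\mathcal K$.

By Jensen's inequality, $\mathcal E(\hat U^h(\cdot,y))\le\sum_j\phi_j(y)\,\mathcal E_h(U^h_{\cdot j})$, and likewise in the other variable. The linear terms of $J$ and $J_h$ agree. Hence $J(\hat U^h)\le J_h(U^h)$.

The matrix $Z^h_{ij}=U_\alpha(v_i,v_j)$ is feasible for (7), because $d\le d_h$. We claim that $J_h(Z^h)\to J(U_\alpha)$. The linear term converges by continuity. For the energy,

$$\sum_j\mu_j\,\mathcal E_h(Z^h_{\cdot j})=\frac12\iint\sum_j\phi_j(y)\Big|\sum_iZ^h_{ij}\nabla\phi_i(x)\Big|^2dx\,dy .$$

The integrand is uniformly bounded, since $U_\alpha$ is Lipschitz and $|\nabla\phi_i|\le C/h$. At almost every $(x,y)$, the function $U_\alpha$ is differentiable, so it is affine up to $o(h)$ on the product of the two faces containing $x$ and $y$. At such a point the integrand tends to $|\nabla_1U_\alpha(x,y)|^2$. The other variable is handled identically, and dominated convergence proves the claim.

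By lower semicontinuity of the Dirichlet energy,

$$J(U_*)\le\liminf J(\hat U^h)\le\liminf J_h(U^h)\le\lim J_h(Z^h)=J(U_\alpha).$$

Uniqueness gives $U_*=U_\alpha$. Every subsequential limit is therefore $U_\alpha$, and the whole sequence converges uniformly. ∎
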